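\documentclass[a4paper,UKenglish]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\NP}{{\sf NP}}
\newcommand{\PT}{{\sf P}}
\DeclareMathOperator{\Th}{Th}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{When Is Possible Controllability Easier than Necessary Controllability?\\
  A Trichotomy for Non-Circular Assumption-Based Frameworks on Minor-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  In a Control Argumentation Framework (CAF), an agent selects arguments so that a target set is accepted in some completion of an uncertain framework (possible controllability), or in all of them (necessary controllability). We determine when the first task is tractable and the second is not. We consider CAFs whose arguments are built from rules, as in flat non-circular assumption-based argumentation, and whose rule graph, with the assumptions marked, ranges over a minor-closed class. Two families of grids then decide the complexity of all sixteen controllability problems for the four classical semantics. Either all are polynomial, or all are \NP-hard, or six forms of possible controllability are polynomial and the other ten problems are \NP-hard.
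\end{abstract}

\section{Introduction}
Control Argumentation Frameworks (CAFs) \cite{DMM18} add two ingredients to Dung's argumentation frameworks \cite{Dung95}: control arguments, which an agent may use or withhold, and an uncertain part, which the environment completes. A CAF is {\em necessarily controllable} if the agent can get her target accepted in every completion. Mailly \cite{Mailly20} introduced {\em possible controllability}, where one completion is enough, as it is for a lawyer who only has to raise a doubt. He expected this task to be the easier one. He also asked how controllability can be defined when arguments have an internal structure, for instance one given by rules.

Both tasks are intractable in general \cite{Mailly20,NNJ20}. So we ask which restrictions make possible controllability tractable while necessary controllability stays hard. We study this question for CAFs built on flat, non-circular assumption-based argumentation (ABA) \cite{BDKT97}, which can express all abstract CAFs. An instance consists of a graph of sentences and rules, in which we mark the assumptions, and of a target set of any size. Two kinds of controllability, two kinds of acceptance and four semantics give sixteen problems. We classify all of them on every class of marked graphs that is closed under minors (Theorem~\ref{thm:main}).
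\begin{itemize}
\item If the class omits some grid with one marked side, all sixteen problems are polynomial.
\item If it contains all these grids but omits some fully marked grid, six forms of possible controllability are polynomial. The other ten problems, including every form of necessary controllability, are \NP-hard.
\item If it contains all fully marked grids, all sixteen problems are \NP-hard.
\end{itemize}
The six problems are exactly those that are \NP-complete for abstract CAFs \cite{Mailly20}.

The main contribution is the middle case. These classes have unbounded treewidth, so dynamic programming has to use large separators. We encode extensions by integer labels, and cut the graph along the level curves of a solution. Such a curve may be long, but there are only polynomially many candidates for it. The algorithm also gives the exact boundary of tractability for ordinary credulous acceptance in the same setting (Corollary~\ref{cor:aba}).

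Section~\ref{section:background} collects what we need about graphs and argumentation. Section~\ref{section:main} defines structured CAFs, states the classification, and gives the hardness proofs and the algorithms. Earlier work is discussed in Section~\ref{section:related}, and open questions in Section~\ref{section:conclusion}.

\section{Background}\label{section:background}
\subsection{Marked Graphs and Minors}
A {\em marked graph} is a graph with a distinguished set of vertices. Its {\em minors} are obtained by deleting vertices, edges or marks, and by contracting edges. A contracted edge yields a marked vertex if one of its ends was marked. The {\em full grid} of order $h$ is the $h\times h$ grid with all vertices marked. In the {\em border grid}, only the first column is marked. The largest order of a full grid minor is called the {\em bidimensionality}. Tracing a drawing on a fine grid shows that every planar marked graph is a minor of a full grid, and of a border grid if its marked vertices lie on the outer face.

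We write $N(X)$ for the set of vertices outside $X$ with a neighbour in $X$. In a tree decomposition, the intersection of two adjacent bags is an {\em adhesion set}. The {\em torso} of a node is the graph induced by its bag, with its adhesion sets turned into cliques. The torso of a set $W$ is $G[W]$, with $N(Q)$ turned into a clique for each component $Q$ of $G-W$.

A {\em $k$-near embedding} of a graph removes at most $k$ vertices, the {\em apices}, and writes the rest as the union of a graph $G_0$ and at most $k$ disjoint graphs, the {\em vortices}. The graph $G_0$ is drawn in a surface of Euler genus at most $k$, avoiding the interiors of disjoint closed discs, one for each vortex. A vortex shares with $G_0$ exactly the vertices on the boundary of its disc. It has a path decomposition of width at most $k$ whose bags are indexed by these vertices, in their order around the disc, and each bag contains its index.

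\begin{theorem}[{\cite[Theorems 1.3 and 1.4, with one colour]{PTW25}}]\label{thm:structure}
  For every $h$ there is a $k$ such that the following can be computed in polynomial time.
  \begin{enumerate}[(a)]
  \item For a marked graph with no border grid of order $h$ as a minor: a set $W$ that contains the marked vertices and whose torso has treewidth at most $k$.
  \item For a marked graph with no full grid of order $h$ as a minor: a tree decomposition, with adhesion sets of size at most $k$, in which each node is of one of two kinds. Either it is a leaf whose marked vertices all lie in the neighbouring bag, or its torso comes with a $k$-near embedding. In the second case, the apices and vortices contain the marked vertices of the bag, and every adhesion set beyond which there is a marked vertex outside the bag.
  \end{enumerate}
\end{theorem}

In a rooted tree, the {\em root path} of a vertex joins it to the root. The next lemma is known for breadth-first trees \cite{Eppstein00,DMW17}. We recall the proof, which works for any tree.

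\begin{lemma}\label{lemma:cotree}
  A connected graph of Euler genus $g$, with any rooted spanning tree, has a tree decomposition in which each bag is a union of at most $2g+3$ root paths.
\end{lemma}

\begin{proof}
  Take a cellular embedding, and add edges until each face has at most three corners. The duals of the non-tree edges contain a spanning tree of the dual graph, which we use as the decomposition tree. By Euler's formula, $g$ non-tree edges are left over. The bag of a face consists of the root paths of its corners and of the ends of the leftover edges. A vertex $v$ that is not in all bags occurs exactly at the faces with a corner in the subtree below $v$. A walk around this subtree, from one side of the parent edge of $v$ to the other, visits all these faces. It crosses no tree edge and no leftover edge, so the faces form a subtree.
\end{proof}

\subsection{Assumption-Based Argumentation}
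A flat ABA framework \cite{BDKT97} has a finite set $L$ of {\em sentences}, a set $A\subseteq L$ of {\em assumptions}, a {\em contrary} $\overline{a}\in L$ for each $a\in A$, and a set $R$ of {\em rules} $s\leftarrow s_1,\dots,s_j$, with $j\geq 0$ and $s\notin A$. We draw a {\em rule arc} from each body sentence to its rule, and from each rule to its head. The framework is {\em non-circular} if the rule arcs form no directed cycle. Cycles of attacks are still allowed.

For $S\subseteq A$, let $\Th(S)$ be the closure of $S$ under the rules. Suppose that only the assumptions in $P\subseteq A$ are present, and put
\[
  S^\circ=\{a\in P\mid \overline{a}\notin\Th(S)\}.
\]
A set $S\subseteq P$ is:
\begin{itemize}
\item a {\em complete} extension if $S\subseteq S^\circ$ and $S=S^{\circ\circ}$;
\item a {\em preferred} extension if it is a maximal complete extension;
\item the {\em grounded} extension if it is the least complete extension;
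\item a {\em stable} extension if $S=S^\circ$.
\end{itemize}
The grounded extension is reached from $\emptyset$ by $|A|$ applications of $S\mapsto S^{\circ\circ}$. A set $T\subseteq L$ is {\em credulously} (resp. {\em skeptically}) {\em accepted} if $T\subseteq\Th(S)$ for some (resp. every) extension $S$.

\section{Controllability of Structured CAFs}\label{section:main}
\subsection{Formal Definition of Structured Controllability}

\begin{definition}
  A {\em structured CAF} is a flat, non-circular ABA framework whose assumptions are partitioned into {\em fixed}, {\em control} and {\em uncertain} ones, $A=A_F\cup A_C\cup A_U$. A {\em configuration} is a set $A_{conf}\subseteq A_C$. Its {\em completions} are the sets $P=A_F\cup A_{conf}\cup A_{comp}$ with $A_{comp}\subseteq A_U$. The CAF is {\em possibly} (resp. {\em necessarily}) {\em controllable} w.r.t. a target $T\subseteq L$ if, for some configuration, $T$ is accepted in some (resp. every) completion.
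\end{definition}

Choosing a semantics and a kind of acceptance gives sixteen decision problems, with the CAF and $T$ as input. We call six of them {\em existential}: possible credulous controllability under the four semantics, and possible skeptical controllability under the grounded and complete semantics. The last two both coincide with possible credulous controllability under the grounded semantics. We call the other ten problems {\em universal}.

Unless we say otherwise, the contrary of an assumption is a fresh sentence. An abstract CAF \cite{DMM18} is expressed with one assumption for each argument, and a rule $\overline b\leftarrow a$ for each attack $(a,b)$. An uncertain attack has an additional uncertain assumption in its body. A conflict of unknown direction becomes the three rules $\overline b\leftarrow a,u$ and $\overline a\leftarrow b,u'$ and $\overline a\leftarrow b,w$, where $u,u'$ are uncertain, $w$ is fixed and $\overline w=u$.

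\begin{definition}
  The {\em rule graph} $G$ has vertex set $L\cup R$, an edge for each rule arc, and an edge between each assumption and its contrary (if they differ). Its marked vertices are the assumptions.
\end{definition}

\begin{example}\label{example:trial}
  The fixed assumptions are $i$ (the defendant is innocent) and $r$ (the witness is reliable). The uncertain ones are $w$ (the witness testifies) and $d$ (it was dark). The lawyer controls $x$ (an eyesight expert is heard). The rules are $\overline i\leftarrow w,r$ and $\overline r\leftarrow x,d$. This CAF is possibly controllable w.r.t. $\{i\}$. It is not necessarily controllable, since $w$ may be present and $d$ absent.
\end{example}

We describe extensions by labels in the integer interval $[-m,m]$.

\begin{definition}
  Given $m\geq1$ and a map $\varphi$ from $[-m,m]$ to itself, a {\em labelling} of a completion $P$ is a map $\lambda:L\cup R\to[-m,m]$ such that:
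  \begin{itemize}
  \item a rule has the minimum label of its body, or $m$ if its body is empty;
  \item a sentence outside $A$ has the maximum label of its rules, or $-m$ if it has none;
  \item $\lambda(a)=\varphi(\lambda(\overline a))$ for $a\in P$, and $\lambda(a)=-m$ for $a\in A\setminus P$.
  \end{itemize}
  A {\em level} is an integer $\theta$ with $-m<\theta\leq m$. We put $S_\theta=\{a\in A\mid\lambda(a)\geq\theta\}$.
\end{definition}

\begin{lemma}\label{lemma:labels}
  A sentence has label at least $\theta$ iff it belongs to $\Th(S_\theta)$. As $\lambda$ ranges over the labellings of $P$, the set $S_1$ ranges over:
  \begin{enumerate}[(a)]
  \item the complete extensions, if $m=1$ and $\varphi(x)=-x$;
  \item the stable extensions, if moreover no assumption may have label $0$;
  \item the grounded extension alone, if $m=|A|+1$, $\varphi(x)=-x$ for $x\geq0$, and $\varphi(x)=-x-1$ for $x<0$.
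  \end{enumerate}
\end{lemma}

\begin{proof}
  The first claim follows by induction along the rule arcs. Choosing labels on $P$ amounts to choosing a chain $S_m\subseteq\dots\subseteq S_{1-m}\subseteq P$, and these labels determine all others. In (a), the condition on $\varphi$ says that $S_0=S_1^\circ$ and $S_1=S_0^\circ$. Case (b) adds $S_0=S_1$. In (c), the condition says that
  \[
    S_m=\emptyset,\qquad S_{1-\theta}=S_\theta^\circ\quad(1\leq\theta\leq m),\qquad S_\theta=S_{-\theta}^\circ\quad(1\leq\theta<m).
  \]
  Thus $S_\theta=S_{\theta+1}^{\circ\circ}$ for $1\leq\theta<m$, and $S_1$ is the grounded extension. The sets defined by these equations do form a chain, because $S\mapsto S^\circ$ reverses inclusion and $S_1\subseteq S_1^\circ$.
\end{proof}

\begin{example}[Continuation of Example~\ref{example:trial}]
  Let all five assumptions be present. In case (c) we have $m=6$. Then $w,d,x,\overline r$ have label $5$, the sentences $r,\overline i$ have label $-5$, and $i$ has label $4$.
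\end{example}

\subsection{Computational Complexity on Minor-Closed Classes}

\begin{theorem}\label{thm:main}
  Let $\mathcal K$ be a class of marked graphs closed under minors. Consider the structured CAFs whose rule graph is in $\mathcal K$.
  \begin{enumerate}
  \item If $\mathcal K$ omits a border grid, all sixteen problems are in \PT.
  \item If $\mathcal K$ contains all border grids and omits a full grid, the six existential problems are in \PT{} and the ten universal problems are \NP-hard.
  \item If $\mathcal K$ contains all full grids, all sixteen problems are \NP-hard.
  \end{enumerate}
\end{theorem}

The first and third cases are Propositions~\ref{prop:torso} and~\ref{prop:planar}. The second case combines Propositions~\ref{prop:border} and~\ref{prop:algorithm}.

\begin{proposition}\label{prop:torso}
  All sixteen problems are polynomial on rule graphs that exclude a fixed border grid as a minor.
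\end{proposition}

\begin{proof}
  Take $W\supseteq A$ from Theorem~\ref{thm:structure}(a). Each component $Q$ of $G-W$ has at most $k+1$ neighbours. View rules as conjunctions and sentences as disjunctions. By non-circularity, the truth values on $N(Q)$ determine those in $Q$. For each truth assignment on $N(Q)$, record whether $T\cap Q$ is true. For each $v\in N(Q)$, record also whether some, and whether all, of its inputs in $Q$ are true (the input of an assumption is its contrary).

  The number of possible tables depends only on $k$. We store each table as a relation on the tuple $N(Q)$, and obtain a structure on $W$ with a fixed signature and treewidth at most $k$. For $S\subseteq A$, the vertices of $W$ made true by $S$ form the unique solution of the local equations, which are first-order over this structure. Hence $S^\circ$ and the condition $T\subseteq\Th(S)$ are definable in monadic second-order logic. So are all sixteen problems, and Courcelle's theorem \cite{Courcelle90} applies.
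\end{proof}

Call a 3-CNF formula {\em planar} if the graph that joins each literal to its negation and to its clauses is planar. Satisfiability of such formulas is \NP-hard, since they include the planar monotone rectilinear formulas of \cite{dBK12}. Call a structured CAF {\em acyclic} if the rule arcs together with the arcs $\overline a\to a$ form no directed cycle. By Lemma~\ref{lemma:labels}, each of its completions has a single complete extension, which is stable. The semantics and the kind of acceptance are then irrelevant.

\begin{proposition}\label{prop:planar}
  All sixteen problems are \NP-hard on planar rule graphs.
\end{proposition}

\begin{proof}
  Take a planar formula. Represent a variable by a control assumption $x$, and its negation by a fixed assumption $x'$ with $\overline{x'}=x$. Each clause $c$ is a target, with a rule $c\leftarrow\ell$ for each of its literals $\ell$. This CAF is planar and acyclic, and has no uncertain assumption. Its successful configurations are the satisfying assignments.
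\end{proof}

For the second case, we must move all assumptions to the outer face. We use an intermediate problem. A {\em network} is a digraph with four kinds of nodes, each of which imposes a condition on a set of {\em charged} arcs.
\begin{itemize}
\item A {\em choice} has no input and two outputs. At least one output is charged.
\item A {\em copy} has one input and at most two outputs. If the input is charged, so are the outputs.
\item A {\em join} has two inputs and one output. If both inputs are charged, so is the output.
\item A {\em stop} has one input and no output. The input is not charged.
\end{itemize}
The network is {\em consistent} if all conditions can be met. It is {\em layered} if it is drawn without crossings on horizontal layers $0,1,2,\dots$, with each arc going from one layer to the next.

\begin{lemma}\label{lemma:network}
  Consistency of layered networks is \NP-hard.
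\end{lemma}

\begin{proof}
  Take a planar formula, and read ``charged'' as ``false''. A variable becomes a choice between its two literals. Trees of copies carry the literals to their clauses, and each clause joins its literals and ends in a stop. This network is planar, and it is consistent iff the formula is satisfiable.

  Draw it with polygonal arcs and no horizontal segment. Since degrees are at most three, local changes make each arc leave its tail upwards and enter its head from below. Replace each local maximum of an arc by a join followed by a stop, replace each local minimum by a choice, and direct everything upwards. Three successive stretches $e_1,e_2,e_3$ going up, down and up are now subject to $\neg(e_1\wedge e_2)$ and $e_2\vee e_3$, which amounts to $e_1\Rightarrow e_3$. This preserves consistency, because tails can only require a charge and heads can only forbid one. Finally, put a layer through each node, and a copy wherever an arc crosses a layer.
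\end{proof}

\begin{proposition}\label{prop:border}
  The ten universal problems are \NP-hard on planar rule graphs with all assumptions on the outer face. For necessary controllability, this holds even for acyclic CAFs.
\end{proposition}

\begin{proof}
  We fold a layered network into a diagonal strip, with all nodes on its boundary. Arcs then cross and interfere, but the environment will be able to test them one at a time.

  {\em The strip.} Give the arcs leaving layer $j$ increasing coordinates in the open interval $(j-1,j+1)$, from left to right. Each arc is represented by the vertical line with that coordinate if $j$ is even, and by the horizontal line if $j$ is odd. Layer $j$ is represented by a strictly increasing curve $M_j$. It goes from the point $(j-1,j-2)$ to $(j+1,j)$ if $j$ is even, and from $(j-2,j-1)$ to $(j,j+1)$ if $j$ is odd. The even curves form the lower boundary of a strip, and the odd curves its upper boundary. An arc $e$ leaving layer $j$ meets the strip in a segment, directed up or right, from a point $s_e\in M_j$ to a point $t_e\in M_{j+1}$.

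  The curve $M_j$ meets the incoming arcs in their order, and likewise the outgoing arcs. We can shape it to interleave these two orders in any way. We list the nodes from left to right, keeping the arcs of each node together. At a copy, the outputs precede the input. At a join, the output lies between the inputs.

  Give each segment $e$ a parallel {\em shadow} with a slightly smaller coordinate. The shadow crosses the same segments as $e$, and ends at a point $t'_e$ just before $t_e$. Make each end and each crossing of the segments and shadows a sentence. Add a rule $q\leftarrow p$ whenever $q$ is the next point after $p$ on a segment or shadow. The only other rules with a head in the strip will have a head $s_e$. Two properties follow.
  \begin{enumerate}[(i)]
  \item If $t_e$ is derived and $s_e$ is not, then $t'_e$ is derived. Indeed, the first derived point of $e$ is a crossing. It is derived from the previous point of the transversal line, which lies on the shadow of $e$.
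  \item If the only derived sources are $s_e$ and sources of later arcs leaving the same layer, then $t'_e$ is not derived. Indeed, no rule in the strip decreases a coordinate.
  \end{enumerate}

  {\em The heads.} For each arc $e$, add a control assumption $c_e$, read as ``$e$ is charged'', a fixed assumption $n_e$, and a target $g_e$. In general we set
  \[
    \overline{n_e}=t_e,\qquad g_e\leftarrow n_e,\qquad g_e\leftarrow t'_e,\qquad g_e\leftarrow c_e .
  \]
  If $e$ enters a stop, we omit $c_e$ and its rule, and regard $e$ as not charged. If $e$ is the first input of a join, we instead use a fixed assumption $d_e$ and set
  \[
    \overline{d_e}=c_e,\qquad \overline{n_e}\leftarrow t_e,d_e,\qquad g_e\leftarrow n_e,\qquad g_e\leftarrow t'_e .
  \]
  In all cases, $g_e$ fails iff $t_e$ is derived, $t'_e$ is not, and $e$ is not charged.

  {\em The tails.} For each arc $f$, add an uncertain assumption $u_f$ and one rule $\rho_f$ with head $s_f$.
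  \begin{itemize}
  \item At a choice with outputs $f,f'$, the rules are $s_f\leftarrow z,u_f$ and $s_{f'}\leftarrow z',u_{f'}$. Here $z$ is a new control assumption, and $z'$ is fixed with $\overline{z'}=z$.
  \item At a copy with input $e$ and last output $f'$, the rule is $s_{f'}\leftarrow c_e,u_{f'}$. If there is an earlier output $f$, its rule is $s_f\leftarrow s_{f'},u_f$.
  \item At a join with inputs $e,e'$ and output $f$, the rule is $s_f\leftarrow c_e,c_{e'},u_f$.
  \end{itemize}

  {\em Planarity.} At each node, the new part consists of a path attached to the strip at the points listed below, in the same order as on $M_j$. Rules with a single body sentence are not listed.
  \[
    \begin{array}{l|l|l}
      \text{node} & \text{path} & \text{attached at}\\ \hline
      \text{choice} & \rho_f,\ z,\ z',\ \rho_{f'} & s_f,\ s_{f'}\\
      \text{copy} & \rho_f,\ s_{f'},\ \rho_{f'},\ c_e,\ g_e,\ n_e & s_f,\ s_{f'},\ t'_e,\ t_e\\
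      \text{join} & g_e,\ n_e,\ \overline{n_e},\ \rho,\ d_e,\ c_e,\ \rho_f,\ c_{e'},\ g_{e'},\ n_{e'} & t'_e,\ t_e,\ s_f,\ t'_{e'},\ t_{e'}\\
      \text{stop} & g_e,\ n_e & t'_e,\ t_e
    \end{array}
  \]
  Here $\rho$ is the rule for $\overline{n_e}$, and a copy with fewer outputs uses a subpath. Draw each path along $M_j$, outside the strip. The $u_f$ and the unused contraries hang on its far side. All assumptions are then on the outer face.

  {\em Correctness.} The CAF is acyclic. Given a configuration, call $f$ {\em forced} if $s_f$ is derived when all uncertain assumptions are present. If every forced arc is charged, then by (i) no target fails in any completion. Suppose that $f$ is forced and not charged. Keep only $u_f$, together with $u_{f'}$ if $f$ is the earlier of two outputs $f,f'$ of a copy. By (ii), $g_f$ fails. So the CAF is necessarily controllable iff some configuration charges all its forced arcs, that is, iff the network is consistent.

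  It remains to treat possible skeptical controllability under the stable and preferred semantics. Make each $u_f$ fixed, and give it a fixed partner such that each is the contrary of the other. The labellings of Lemma~\ref{lemma:labels}(a) now correspond to the choices of labels for the $u_f$. Replacing each $0$ among these by $1$ gives a stable labelling, and by induction along the arcs it changes no nonzero label. So the preferred extensions are the stable ones, and they correspond to the former completions.
\end{proof}

\subsection{Possible Controllability Through Level Curves}

\begin{proposition}\label{prop:algorithm}
  The six existential problems are polynomial on rule graphs that exclude a fixed full grid as a minor. Given integer weights on $A_C\cup A_U$, a successful pair $(A_{conf},A_{comp})$ of minimum weight can also be found in polynomial time.
\end{proposition}

\begin{corollary}\label{cor:aba}
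  Assume $\PT\neq\NP$, and consider the flat non-circular ABA frameworks whose rule graph lies in a minor-closed class $\mathcal K$. Credulous acceptance of a set of sentences under the complete, preferred or stable semantics is polynomial iff $\mathcal K$ omits a full grid.
\end{corollary}

\begin{proof}
  For tractability, take $A_C=A_U=\emptyset$. For hardness, make $x$ a fixed assumption with $\overline x=x'$ in the proof of Proposition~\ref{prop:planar}.
\end{proof}

The rest of this section proves Proposition~\ref{prop:algorithm}. ``Bounded'' means bounded by a function of the excluded grid.

\paragraph{Constraints and cuts.}
Credulous acceptance is the same under the preferred and complete semantics. By Lemma~\ref{lemma:labels}, we therefore have to find a completion and a labelling that is positive on $T$. We express this by constraints on the vertices and edges of $G$.

The {\em value} of an assumption is its label and whether it is present. Its constraint involves only itself and its contrary. The value of any other vertex $v$ is its label and a {\em pointer} to one of its inputs, if it has any. A rule arc $u\to v$ requires $\lambda(v)\geq\lambda(u)$ if $v$ is a sentence, $\lambda(v)\leq\lambda(u)$ if $v$ is a rule, and equality if $v$ points to $u$. All remaining conditions are built into the sets of allowed values, which have polynomial size.

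Order the assignments of values to a vertex set by weight, and then lexicographically. If a solution exists, let $\omega$ be the first one and $\lambda$ its labelling. In $\omega$, each pointer selects the first input with the right label. So the value of a vertex outside $A$ is determined by its label and those of its inputs.

A {\em cut} $\kappa$ consists of a set of edges and, for each vertex, a subset of its values, such that the constraints on these edges hold for all values in the subsets. Its {\em components} are those of $G$ without these edges. It is {\em correct} if all values of $\omega$ lie in the subsets. The {\em union} of cuts unites the edge sets and intersects the subsets. A union of correct cuts is correct. To {\em fix} a vertex to a value is to cut all its edges, allowing only that value for it and only compatible values for its neighbours.

Let $\mathcal L$ be a list of cuts, $\kappa\in\mathcal L$ a correct cut, and $C$ a component of $\kappa$. We define inductively when $(\kappa,C)$ is {\em solvable}: either $|C|=1$, or there is a correct $\kappa'\in\mathcal L$ such that $(\kappa',C')$ is solvable for every component $C'$ of $\kappa'$ that meets $C$.

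\begin{lemma}\label{lemma:table}
  Without knowing which cuts are correct, we can fill a table that holds $\omega|_C$ at every solvable pair $(\kappa,C)$, in time polynomial in $|\mathcal L|$ and the input size.
\end{lemma}

\begin{proof}
  For every $\kappa\in\mathcal L$ and every component $C$, store the earliest assignment on $C$ found so far that respects the subsets of $\kappa$ and the constraints within $C$. If $\kappa$ is correct, substituting such an assignment into $\omega$ gives a solution. So none is earlier than $\omega|_C$.

  Fill the entries with $|C|=1$ directly. In each round, for each entry $(\kappa,C)$ and each $\kappa'\in\mathcal L$, try the assignment on $C$ that is read off the entries of $\kappa'$. After $i$ rounds, all pairs that are solvable in $i$ inductive steps hold $\omega|_C$. As many rounds as there are entries suffice.
\end{proof}

We will build a polynomial list for which all components of the empty cut are solvable.

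\paragraph{The decomposition.}
Apply Theorem~\ref{thm:structure}(b). If $|A|\leq k$ we use brute force, so assume $|A|>k$. Delete the leaves of the first kind, and keep deleting leaves whose assumptions all lie in the neighbouring bag. The vertices of the remaining bags form the {\em core} $W$. The components of $G-W$ are the {\em pieces}. A piece contains no assumption, and its neighbourhood is a clique of size at most $k$ in a remaining torso. Each remaining tree edge has, on both sides, an assumption outside its adhesion set. So this set lies in the apices and vortices of both torsos.

Consider a remaining node, with apex set $Z$ and graph $G_0$ drawn in a surface $\Sigma$. Add dummy vertices and edges to $G_0$ so that there is at least one disc, each disc is bounded by a cycle, called its {\em rim}, and $G_0$ triangulates the rest of $\Sigma$. Dummy vertices count as isolated core sentences of $G$, and dummy edges are not added to $G$. A dummy rim vertex receives the vortex bag of its predecessor, plus itself. This increases $k$ by at most one.

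Let $Y$ be the set of rim vertices, and call the other vertices of $G_0$ {\em inner}. Fix a spanning forest $F_0$ of $G_0$ with set of roots $Y$. An inner vertex $v$ is not an assumption, and lies in no other remaining bag. Moreover:
\begin{quote}
  $(\ast)$ Any other core vertex that is adjacent to $v$ in $G$, or adjacent to the same piece as $v$, is an apex or a neighbour of $v$ in $G_0$.
\end{quote}

\paragraph{Labels on the surface.}
We keep the same node. Neighbourhoods and components of subsets of $V(G_0)$ are taken in $G_0$. An {\em evaluation} assigns labels to $Z$, to $G_0$, and to the pieces adjacent to inner vertices. It must agree with $\lambda$ on $Z$, and satisfy the minimum and maximum equations at the inner vertices and in these pieces. By $(\ast)$ and non-circularity, any labels on $Y$ extend to a unique evaluation. It can be computed once $\lambda|_Z$ is known. Note that $\lambda$ restricts to an evaluation.

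Given a level $\theta$, a vertex is {\em high} if its label is at least $\theta$, and {\em low} otherwise. We will use the following {\em comparison principle} for two evaluations $\alpha,\alpha'$ and a set $X\subseteq V(G_0)$:
\begin{quote}
  If ``$\alpha$-high implies $\alpha'$-high'' holds on $N(X)\cup(X\cap Y)$, then it holds on $X$.
\end{quote}
It follows by induction along the rule arcs, over the inner vertices of $X$ and the pieces adjacent to them. By $(\ast)$, all their other inputs lie in $N(X)\cup(X\cap Y)\cup Z$.

\begin{lemma}\label{lemma:sides}
  From $\theta$ and $\lambda|_Z$, we can compute in polynomial time a family of sets with the following property. For every component $C$ of the $\lambda$-high vertices of $G_0$, it contains every component $D$ of $G_0-C$.
\end{lemma}

\begin{proof}
  Both $D$ and its complement are connected. Suppose that $s$ edges of one rim join them. Subdivide these edges, and join the subdivision vertices to a new vertex in the disc. This gives a $K_{3,s}$ minor in $\Sigma$, so $s\leq 2k+2$ by Euler's formula. Hence there are polynomially many candidates for $D\cap Y$.

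  Let $\alpha$ be the evaluation with label $-m$ on $D\cap Y$ and $m$ on $Y\setminus D$. As $N(C)$ is $\lambda$-low, comparison on $C$ shows that $C$ is $\alpha$-high. As $N(D)\subseteq C$ is $\lambda$-high, comparison on $D$ shows that the $\lambda$-low vertices of $D$ are $\alpha$-low. These include all of $D\cap N(C)$. So the component $C'\supseteq C$ of the $\alpha$-high vertices avoids $D$, and $D$ is a component of $G_0-C'$. We list these components for all candidates for $D\cap Y$ and all $C'$.
\end{proof}

Apices and constant labels may create many level curves far from the rims. The next lemma removes most of them. Let $\alpha_x$ be the evaluation with label $x$ on all of $Y$, and let $\Lambda=\lambda(Z)\cup\{-m,m\}$. For a map $\mu$ on $V(G_0)$, an edge is {\em flat} if $\mu$ is equal at its ends. A {\em plateau} is a component of the spanning subgraph of flat edges.

\begin{lemma}\label{lemma:smooth}
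  There is a map $\mu:V(G_0)\to[-m,m]$ such that:
  \begin{enumerate}[(i)]
  \item $\mu=\lambda$ on $Y$, and each edge $uv$ with $\mu(u)>\mu(v)$ satisfies $\lambda(u)\geq\mu(u)$ and $\mu(v)\geq\lambda(v)$;
  \item for each level $\theta$, every component of $\{\mu\geq\theta\}$ or of $\{\mu<\theta\}$ meets $Y$;
  \item every plateau meets $Y$, or $\mu$ takes a value in $\Lambda$ on it;
  \item $\lambda(v)=\alpha_{\mu(v)}(v)$ for all $v\in V(G_0)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The map $\lambda$ satisfies (i). Among the maps that satisfy (i), take one with the most flat edges and, subject to this, the largest sum.

  (ii) If a component $X$ of $\{\mu\geq\theta\}$ avoids $Y$, lower $\mu$ on $X$ to its maximum on $N(X)$. This preserves (i) and increases the number of flat edges. The other case is symmetric.

  (iii) Let $X$ be a plateau that avoids $Y$, on which $\mu=x<m$. Raising $X$ to $x+1$ must violate (i), so some $u\in X$ has $\lambda(u)=x$. Follow the pointers from $u$ until reaching $Z$, $Y$ or a vertex without inputs. All labels on this walk equal $x$. Successive vertices of $G_0$ on it are adjacent by $(\ast)$, and their edge is flat by (i). So they all lie in $X$, and the walk does not reach $Y$. Hence $x\in\Lambda$.

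  (iv) Let $x=\mu(v)$. We show, for each level $\theta$, that $v$ is $\lambda$-high iff it is $\alpha_x$-high. Suppose $\theta\leq x$. All of $Y$ is $\alpha_x$-high, so by comparison $\lambda$-high implies $\alpha_x$-high everywhere. Conversely, let $X=\{w\mid\mu(w)\geq\theta>\lambda(w)\}$. By (i), $X$ avoids $Y$, and $\mu\geq\theta$ on $N(X)$. So $N(X)$ is $\lambda$-high. By comparison, no vertex of $X$ is $\alpha_x$-high, as required. The case $\theta>x$ is symmetric.
\end{proof}

\paragraph{The list of cuts.}
There are four kinds of {\em basic cuts}.
\begin{enumerate}[(B1)]
\item Fix one vertex to any value.
\item Choose a piece $Q$ and labels on $N(Q)$. Fix all vertices of $Q$ to the resulting values.
\item Choose a node, labels on its apices, a label $x$, and a path of inner vertices in $F_0$. Fix the vertices of the path to the values given by $\alpha_x$.
\item Choose a node, labels on its apices, a level $\theta$, and a set $D$ from Lemma~\ref{lemma:sides}. Do the following for each edge $uv$ of $G_0$ between inner vertices $u\notin D$ and $v\in D$. Declare $u$ high and $v$ low. For each piece adjacent to both, declare its non-apex neighbours low if they are in $D$ and high otherwise, and deduce which vertices of the piece are high. Among $u$, $v$ and these pieces, cut every edge of $G$ between a high and a low vertex. Restrict its ends to labels on the declared sides of $\theta$, and forbid its head to point along it.
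\end{enumerate}
Choices that do not give a cut are discarded. The basic cuts can be listed in polynomial time.

Suppose that (B4) is used with $\lambda|_Z$ and with a component $D$ of $G_0-C$ as in Lemma~\ref{lemma:sides}. Every edge of $G_0$ that leaves $D$ is $\lambda$-low inside $D$ and $\lambda$-high outside. By $(\ast)$, each further non-apex neighbour of a piece considered for $uv$ is adjacent to both $u$ and $v$ in $G_0$. So all declarations are true of $\lambda$. The cut edges are rule arcs, since no assumption is involved. The restrictions force on them the same strict inequalities as in $\lambda$, and hence imply their constraints. Thus we get a correct cut. It {\em severs} each such pair $uv$: it cuts the edge $uv$ if $G$ has it, and every path from $u$ to $v$ through a piece.

\begin{lemma}\label{lemma:decomposition}
  There are a graph $H$ with $W\subseteq V(H)$, a tree decomposition of $H$, and a correct cut $\kappa_b$ for each bag $b$, such that:
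  \begin{enumerate}[(a)]
  \item $\kappa_b$ is a union of a bounded number of basic cuts;
  \item $\kappa_b$ isolates each vertex of $b\cap W$;
  \item distinct core vertices in one component of $\kappa_b$ are in one component of $H-b$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  {\em Choosing curves.} Fix a node, and extend the map $\mu$ of Lemma~\ref{lemma:smooth} linearly over the triangles of $G_0$. The components of the set $\{\mu=\theta-\frac12\}$ are the {\em curves} of level $\theta$. All curves are disjoint, and each is either closed or has both ends on rims. We choose a family of curves that crosses every non-flat edge and has boundedly many closed members.

  We use one topological fact. Any $c$ disjoint closed curves cut $\Sigma$ into at least $c+1-k$ parts, because $H_1(\Sigma;\mathbb Z_2)$ has dimension at most $k$. So if every part contains one of the discs, then $c\leq2k$.

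  First choose all curves that are not closed. Then choose all closed curves of the levels $x$ and $x+1$, for $x\in\Lambda$. Each part cut out by the closed curves of one level $\theta$ contains a vertex, and hence its component in $\{\mu\geq\theta\}$ or $\{\mu<\theta\}$. By Lemma~\ref{lemma:smooth}(ii), the part contains a disc. So each of these levels contributes at most $2k$ closed curves.

  A non-flat edge that is not yet crossed has no end with $\mu\in\Lambda$. By Lemma~\ref{lemma:smooth}(iii), the plateaus of both its ends meet $Y$. Add an inclusion-minimal family of closed curves that crosses all such edges. Each member crosses one of them that no other member crosses. So each part cut out by this family contains an end of such an edge, hence its plateau, hence a disc. This adds at most $2k$ closed curves.

  {\em Hubs.} Draw the chosen curves together with $G_0$, with a vertex at each crossing. On each edge of $G_0$ with an end in $Y$, contract all crossings into one such end. Then contract each remaining stretch of a curve to a single vertex, called a {\em hub}. The resulting graph $H_0$ is drawn in $\Sigma$. It retains the flat edges and the edges that meet $Y$. Each other edge $uv$ of $G_0$ has become a path through hubs. Each hub is adjacent to $Y$, unless it comes from a whole closed curve.

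  Successive edges crossed by a curve of level $\theta$ share a triangle. By Lemma~\ref{lemma:smooth}(i), their upper ends thus lie in one component $C$ of the $\lambda$-high vertices, and their lower ends in one component $D$ of $G_0-C$. So, for each hub, one correct cut of kind (B4) severs all pairs $uv$ whose path passes through it.

  {\em Root paths.} Add a root adjacent to $Y$ and to the hubs of whole closed curves. The Euler genus stays bounded, since one handle for each disc and each such hub suffices. We define a spanning tree. Each neighbour of the root takes the root as its parent. Each other hub takes a neighbour in $Y$. An inner vertex takes an adjacent hub or rim vertex if it has one. Otherwise we call it {\em quiet}, and it takes its parent in $F_0$.

  A root path consists of a path of quiet vertices in $F_0$, followed by at most one further inner vertex, one hub, one rim vertex and the root. All edges of $G_0$ at a quiet vertex are flat. So $\mu$ has a single value $x$ on the quiet path and its neighbours. By Lemma~\ref{lemma:smooth}(iv) and $(\ast)$, $\lambda=\alpha_x$ on the quiet path and on all its inputs, including those in pieces. So one correct cut of kind (B3) fixes the quiet path.

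  {\em Bags.} Apply Lemma~\ref{lemma:cotree} to this spanning tree. In each bag, delete the root, replace each rim vertex by its vortex bag, and add $Z$. A vortex vertex occurs in the bags of an interval of its rim, and this interval is a path of $H_0$. So we obtain a tree decomposition of the torso with $G_0$ replaced by $H_0$.

  Let $H$ be the union of these modified torsos over all remaining nodes. An adhesion set between two such nodes has no inner vertex, so it is still a clique on both sides. It therefore lies in a bag on each side, and we glue the decompositions there. For a bag $b$, let $\kappa_b$ be the union of the correct cuts (B3) for its quiet paths, (B4) for its hubs, and (B1) for its boundedly many other vertices. Then (a) and (b) hold.

  For (c), take a path of $G$ between distinct core vertices that avoids the edges of $\kappa_b$. By (b), it has no vertex in $b$. Two successive core vertices $u,v$ on it are adjacent in a torso. In $H$, they are joined by an edge or by a path through hubs. No such hub is in $b$, since otherwise $\kappa_b$ would sever $uv$. So the path yields a walk in $H-b$.
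\end{proof}

The graph $H$ and the map $\mu$ depend on the unknown solution. They are used only in the analysis.

\begin{proof}[Proof of Proposition~\ref{prop:algorithm}]
  Let $c\geq1$ be the bound in Lemma~\ref{lemma:decomposition}(a), and let $\mathcal L$ be the list of all unions of at most $2c$ basic cuts. Fill the table of Lemma~\ref{lemma:table}. If all entries of the empty cut are filled, they form a solution, which we return. Otherwise we answer no. It remains to show that these entries are solvable when $\omega$ exists.

  Call a component of a correct cut {\em trivial} if it is a single vertex or has no core vertex. In the second case it lies in one piece, and a correct cut (B2) splits it into single vertices. So trivial components are solvable.

  Root the decomposition of $H$ at a new empty bag, with the empty cut. Say that a vertex is {\em below} $b$ if it occurs only in proper descendants of $b$. We show by induction from the leaves that every component $C$ of $\kappa_b$ with a core vertex below $b$ is solvable.

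  By Lemma~\ref{lemma:decomposition}(c), the core vertices of $C$ occur only in the subtree of one child $b'$. Consider a non-trivial component $C'\subseteq C$ of $\kappa_b\cup\kappa_{b'}$. By Lemma~\ref{lemma:decomposition}(b), its core vertices are not in $b'$, so they are below $b'$. Hence $C'$ lies in a component of $\kappa_{b'}$ that is solvable by induction, and $(\kappa_b\cup\kappa_{b'},C')$ is solvable. Thus all components of $\kappa_b\cup\kappa_{b'}$ that meet $C$ are solvable, and so is $(\kappa_b,C)$.

  At the root, this shows that the algorithm returns $\omega$, which has minimum weight.
\end{proof}

\section{Related Work}\label{section:related}
The complexity of unrestricted abstract CAFs is given in \cite{Mailly20,NNJ20}. On the structured side, \cite{OLBWJ23} studies incomplete information in ASPIC$^+$, and \cite{RU23} studies enforcement in ABA. Graph restrictions for abstract frameworks, including planarity and treewidth, are examined in \cite{Dunne07}. For ABA, there are algorithms based on treewidth \cite{PW23} and on small backdoors \cite{NU24}. Backdoor-treewidth \cite{DHKSSW22} combines these two ideas for abstract frameworks, and Proposition~\ref{prop:torso} is in the same spirit. Proposition~\ref{prop:algorithm} covers classes in which the set of assumptions is large and no superset of it has a torso of small treewidth. Lemma~\ref{lemma:labels}(a,b) restates the assumption labellings of \cite{ST17}.

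Theorem~\ref{thm:structure} is due to Protopapas, Thilikos and Wiederrecht \cite{PTW25}. Part (a) goes back to \cite{MSW17}, and polynomial bounds for part (b) appear in \cite{GPW26}. The authors of \cite{PTW25} propose bidimensionality as a boundary of tractability, and conjecture that it is the boundary for Steiner Tree. The parameter also appears in a recent dichotomy for terminal cyclability \cite{BCW26}. We know of no earlier use of it in argumentation.

Several tools in our algorithm are adapted from other areas. Lemma~\ref{lemma:table} follows the dynamic programming of the container method \cite{ACPRT21}. Interval arguments for planar monotone circuits go back to \cite{Goldschlager80}. Connected sets with connected complement are counted by their traces on terminals in \cite{AFJKSWY25}. Condition (i) of Lemma~\ref{lemma:smooth} is the notion of leveling from mathematical morphology \cite{Meyer04}.

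\section{Conclusion}\label{section:conclusion}
Table~\ref{table:results} summarizes the classification for flat, non-circular frameworks. Assume $\PT\neq\NP$. On a minor-closed class, possible credulous controllability is tractable and necessary controllability is not exactly when the class contains all border grids and omits a full grid. By Proposition~\ref{prop:border}, this gap is already present for acyclic CAFs, where all the semantics agree.

\begin{table}[h]
  \centering
  \begin{tabular}{l|c|c}
    minor-closed class & six existential & ten universal\\ \hline
    omits a border grid & \PT & \PT\\
    has all border grids, omits a full grid & \PT & \NP-hard\\
    has all full grids & \NP-hard & \NP-hard
  \end{tabular}
  \caption{The sixteen controllability problems for structured CAFs\label{table:results}}
\end{table}

Three questions remain. The degree of the polynomial in Proposition~\ref{prop:algorithm} depends on the excluded grid, and we do not know whether this can be avoided. The algorithm uses non-circularity, so the boundary for circular rules is open. Finally, the hardness proofs use target sets of unbounded size, and the classification for a single target sentence may differ.

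\end{document}
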